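\documentclass[11pt]{amsart}
\usepackage[margin=28mm]{geometry}
\usepackage{amssymb,enumerate,hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\cons}{\mathcal{K}}
\newcommand{\elecs}{\mathcal{E}}
\newcommand{\quot}{\mathcal{Q}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\unam}{\mathbf{S}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\hl}[1]{\textnormal{\textbf{#1}}}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[prop]{Definition}
\newtheorem{remark}[prop]{Remark}
\newtheorem{eg}[prop]{Example}

\begin{document}

\title{Distance rationalization by symmetric difference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hadjibeyli and Wilson characterized the social rules that are distance rationalizable, and showed that the rationalization can be chosen to share the symmetries of the rule. We derive the characterization and its symmetric versions from one observation: the singletons nearest to a nonempty finite set, in the symmetric difference metric, are those that it contains. We require each consensus election to have positive distance from every rival consensus set. The original proof also needs this, and the statement fails without it.

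We also give short proofs of homogeneity, continuity and consistency for rules built from unanimity and an $\ell^p$-votewise distance with $1\le p<\infty$, and of extensions to other consensuses. The last two properties, originally claimed for $p=\infty$ as well, can fail in that case.
\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

To rationalize a social rule by a distance is to name some elections whose outcome is beyond dispute, and to recover all other outcomes by looking for the nearest such election. The subject was developed by Nitzan, Lerer and Campbell \cite{Ni,LN,CN}, who found that very few rules escape this description. Meskanen and Nurmi \cite{MN} catalogued many examples. Elkind, Faliszewski and Slinko \cite{EFS} studied the axioms satisfied when the distance is computed vote by vote.

Hadjibeyli and Wilson \cite{HW} gave an exact criterion: a rule can be rationalized with respect to a consensus if and only if it extends the consensus and has the same image \cite[Prop.~3.6]{HW}. They went on to characterize the rationalizable rules that respect an equivalence relation or a group action, in particular the anonymous and the neutral ones \cite[Props.~4.9, 4.21, 4.28, 4.36]{HW}. No statement in their paper is labelled as a theorem, and we take this characterization, with its symmetric versions, as the main result.

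\subsection{Our contribution}\label{ss:contrib}

We prove the characterization using the single formula
\[
d_R(E,F)=|R(E)\sd R(F)|,
\]
where $R$ is the rule and $\sd$ denotes symmetric difference. The argument in \cite{HW} uses two distances defined by cases. One is the metric of Campbell and Nitzan \cite{CN}, which quickly gives existence but does not descend to a quotient. The other is a variant intended for quotients, whose triangle inequality takes a further case analysis and which needs a repair (Remark~\ref{r:compare}). For $d_R$, the triangle inequality, the passage to quotients and the symmetries can all be read from the formula.

Section~\ref{s:defs} fixes the definitions, including one necessary clarification of a standing assumption of \cite{HW}. Sections~\ref{s:exist} and~\ref{s:quot} prove the main result, as Propositions~\ref{p:exist} and~\ref{p:sym} and their corollaries. They rely on no outside result.

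Section~\ref{s:VMP} treats the other principal results of \cite{HW}, on votewise distances. Some of these are false as stated. We give a counterexample, prove corrected versions, and show that the restriction we place on the norm for consistency is essentially forced.

The idea of building the distance from the rule itself belongs to the earlier existence proofs \cite{LN,CN,EFS,HW}. A distance that compares outcomes also appears in Nathan's thesis \cite[Section~5.1]{Na}, and the symmetric difference metric on sets is classical. We claim no priority for these ingredients. What we offer is their use in one short proof of the whole characterization.

\section{Basic definitions}\label{s:defs}

We work in the setting of \cite{HW}, with countably infinite sets $C^*$ of potential candidates and $V^*$ of potential voters.

\begin{defn}
For $C\subseteq C^*$, let $L_s(C)$ be the set of ordered lists of $s$ distinct members of $C$. Write $L(C)$ when $s=|C|$. An \hl{election} is a triple $(C,V,\pi)$, where $C\subset C^*$ and $V\subset V^*$ are finite and nonempty and $\pi:V\to L(C)$. The set of elections is $\elecs$, and the set of \hl{outcomes} is $\Omega=L_s(C^*)$. For social welfare rules, where $s=|C|$ varies, $\Omega$ consists of lists of all lengths.

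A \hl{rule} $R$ assigns to each election $E=(C,V,\pi)$ a nonempty set $R(E)\subseteq L_s(C)$ of \hl{winners}. Its \hl{image} is the union of the sets $R(E)$. Its \hl{unique image} consists of those $r$ for which some $R(E)$ equals $\{r\}$.
\end{defn}

\subsection{Consensus}

\begin{defn}
A \hl{consensus} $\cons$ is a single-valued rule defined on a subset of $\elecs$. We write $\cons_r$ for the set of elections to which it assigns $r$, so its image is $\{r:\cons_r\neq\emptyset\}$. A rule $R$ \hl{extends} $\cons$ if $R(E)=\{r\}$ whenever $E\in\cons_r$. The largest consensus that $R$ extends is given by
\[
\cons^{\max}_r=\{E:R(E)=\{r\}\}.
\]
\end{defn}

\subsection{Distances and scores}

\begin{defn}
A \hl{distance} on a set is a function $d$ from ordered pairs to $[0,\infty]$ that vanishes on the diagonal and obeys the triangle inequality. It is a \hl{pseudometric} if it is symmetric, and a \hl{metric} if it is also positive off the diagonal.
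\end{defn}

\begin{defn}\label{d:DR}
Let $\cons$ be a consensus and $d$ a distance on $\elecs$. The \hl{score} of $r\in\Omega$ at $E$ is $d(E,\cons_r)=\inf_{F\in\cons_r}d(E,F)$, where $\inf\emptyset=\infty$. The map $\R(\cons,d)$ sends $E$ to the set of outcomes of least score. The pair $(\cons,d)$ is \hl{admissible} if
\begin{enumerate}
\item[(A1)] at each election some score is finite;
\item[(A2)] $d(E,\cons_{r'})>0$ whenever $E\in\cons_r$ and $r'\ne r$.
\end{enumerate}
The pair \hl{rationalizes} $R$ if it is admissible and $R=\R(\cons,d)$. A rule having such a pair is \hl{distance rationalizable}.
\end{defn}

\begin{remark}\label{r:A2}
Condition (A1) is the nontriviality of \cite[Def.~3.5]{HW}. In place of (A2), \cite[Def.~2.25]{HW} asks only that $d(E,F)>0$ for each $F\in\cons_{r'}$. The two conditions agree whenever finite scores are attained, as they are for integer-valued and for votewise distances.

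In general the criterion of \cite{HW} is false without (A2). Take $s=1$, identify the elections on $\{a,b\}$ with $\mathbb{Q}$ under its usual metric, and assign the consensus outcomes $a$ and $b$ to two disjoint dense subsets. Give each remaining election some consensus outcome, and put it at infinite distance from all others. The resulting rule returns $\{a,b\}$ throughout $\mathbb{Q}$, so it does not extend the consensus.
\end{remark}

\section{Existence and uniqueness}\label{s:exist}

\subsection{Existence}

\begin{defn}
For a rule $R$, put $d_R(E,F)=|R(E)\sd R(F)|$. Let $d_R^+$ be the sum of $d_R$ and the discrete metric, which equals $1$ off the diagonal.
\end{defn}

Since $|A\sd B|$ is the $\ell^1$ distance between the indicator functions of $A$ and $B$, the function $d_R$ is a pseudometric and $d_R^+$ is a metric.

\begin{prop}\label{p:exist}
For a rule $R$ and a consensus $\cons$, the following are equivalent.
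\begin{enumerate}[(i)]
\item $(\cons,d)$ rationalizes $R$ for some distance $d$.
\item $R$ extends $\cons$, and the two have the same image.
\item Both $(\cons,d_R)$ and $(\cons,d_R^+)$ rationalize $R$.
\end{enumerate}
\end{prop}

\begin{proof}
Assume (i). At $E\in\cons_r$, condition (A2) makes $r$ the only outcome of score $0$, so $R$ extends $\cons$. By (A1) every winner has finite score, and hence a nonempty consensus set. This gives (ii).

Assume (ii). Outcomes outside the common image have infinite score and never belong to $R(E)$. For any other $r$, the set $\cons_r$ is nonempty and $R$ equals $\{r\}$ on it, so
\begin{equation}\label{e:key}
d_R(E,\cons_r)=|R(E)\sd\{r\}|=
\begin{cases}
|R(E)|-1 & \text{if } r\in R(E),\\
|R(E)|+1 & \text{if } r\notin R(E).
\end{cases}
\end{equation}
Thus the outcomes of least score are exactly the members of $R(E)$. Their scores are finite and all other scores are positive, which gives (A1) and (A2). Passing to $d_R^+$ adds $1$ to every score, except that the sole winner $r$ at an election in $\cons_r$ keeps its score $0$. This gives (iii), which plainly implies (i).
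\end{proof}

\begin{cor}\label{c:max}
A rule $R$ is distance rationalizable if and only if its image and unique image coincide. In that case $(\cons^{\max},d_R)$ and $(\cons^{\max},d_R^+)$ rationalize it.
\end{cor}

\begin{proof}
If any consensus satisfies (ii), then so does $\cons^{\max}$, whose image is the unique image of~$R$.
\end{proof}

\subsection{Uniqueness}

The distance $d_R$ does not depend on $\cons$, so it continues to work when the consensus is enlarged within $\cons^{\max}$. Hadjibeyli and Wilson observed that other distances need not do so \cite[Example~3.9]{HW}. Four elections are enough to see this.

\begin{eg}
Take $s=1$. Place the four elections with candidates $a,b$ and voters $v_1,v_2$ at the points $0,1,2,4$ of the real line, and isolate all other elections as in Remark~\ref{r:A2}. Among these four, let the consensus assign only $a$ to $0$ and $b$ to $4$. The resulting rule chooses $a$ at $1$ and has a tie at $2$. Its maximum consensus assigns $a$ to $1$, and with the same distance it makes $a$ the only winner at $2$.
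\end{eg}

\section{Quotients and symmetry}\label{s:quot}

Let $\sim$ be an equivalence relation on $\elecs$, and let $G$ be a group acting on both $\elecs$ and $\Omega$. We handle the two together. Either can be ignored, by taking $\sim$ to be equality or $G$ to be trivial.

\begin{defn}
A rule is \hl{compatible} if it is constant on equivalence classes, and a consensus is compatible if each $\cons_r$ is a union of classes. A distance is \hl{totally compatible} if $d(E,F)$ depends only on the classes of $E$ and $F$. A rule, consensus or distance is \hl{equivariant} if it satisfies, for all $g\in G$, the corresponding identity
\[
R(gE)=gR(E),\qquad \cons_{gr}=g\cons_r,\qquad d(gE,gF)=d(E,F).
\]
\end{defn}

\begin{prop}\label{p:sym}
For a rule $R$, the following are equivalent.
\begin{enumerate}[(i)]
\item $R$ is distance rationalizable, compatible and equivariant.
\item $R$ is rationalized by a compatible equivariant consensus and a totally compatible equivariant distance.
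\end{enumerate}
The distance can be taken to be a pseudometric, and a metric if $\sim$ is equality.
\end{prop}

\begin{proof}
Given (i), use $(\cons^{\max},d_R)$. Both depend on an election $E$ only through $R(E)$, which gives compatibility and total compatibility. Both are equivariant, because a permutation of $\Omega$ preserves singletons and the sizes of symmetric differences. If $\sim$ is equality, $d_R^+$ serves equally well.

Given (ii), equivalent elections have the same scores, and $d(gE,\cons_{gr})=d(gE,g\cons_r)=d(E,\cons_r)$. Taking the outcomes of least score gives (i).
\end{proof}

\begin{remark}\label{r:compare}
The second paragraph of the proof is the computation used in \cite[Prop.~4.21]{HW}. It transfers symmetry to $\R(\cons,d)$ whether or not the pair is admissible.

For the first paragraph, \cite{HW} uses the second distance of its Example~2.16. That distance puts distinct elections with the same tied outcome at distance $2$, so it need not be totally compatible. Under plurality, for instance, it separates the profiles $(ab,ba)$ and $(ba,ab)$. One can repair it by making the distance $0$ whenever $R(E)=R(F)$. For $d_R$ this is automatic.
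\end{remark}

\subsection{Rules on the quotient}

Write $\overline E$ for the class of $E$ and $\quot$ for the set of classes. A compatible rule or consensus induces one on $\quot$, again denoted by a bar. Definition~\ref{d:DR} applies to $\quot$ without change.

\begin{cor}\label{c:quot}
For a rule $R$, the following are equivalent.
\begin{enumerate}[(i)]
\item $R$ is compatible and distance rationalizable.
\item $R$ is rationalized by a compatible consensus and a totally compatible distance.
\item $\overline R$ exists and is distance rationalizable on $\quot$.
\end{enumerate}
If the classes of $\sim$ are the orbits of $G$, and $G$ acts trivially on $\Omega$, these are also equivalent to:
\begin{enumerate}
\item[(iv)] $R$ is rationalized by a compatible consensus and an equivariant distance.
\end{enumerate}
\end{cor}

\begin{proof}
Proposition~\ref{p:sym} with the trivial group gives (i)$\Leftrightarrow$(ii). Composition with $E\mapsto\overline E$ identifies pairs on $\quot$ with pairs of the kind in (ii), and preserves scores, so (ii)$\Leftrightarrow$(iii). Under the extra hypothesis, a rule or consensus is compatible exactly when it is equivariant. Proposition~\ref{p:sym} with the equality relation then gives (i)$\Leftrightarrow$(iv).
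\end{proof}

In case (iv) the given distance also yields a rationalization on $\quot$, as in \cite[Props.~4.22, 4.23]{HW}. Recall that the \hl{quotient distance} $\overline d(x,y)$ is the infimum of $\sum_{i=1}^k d(E_i,F_i)$ over all chains with $E_1\in x$, $F_k\in y$ and $F_i\sim E_{i+1}$ for $i<k$.

\begin{prop}
Suppose that the classes of $\sim$ are the orbits of $G$ and that $d$ is equivariant. Then $\overline d(\overline E,\overline F)=\inf_g d(E,gF)$. If $\cons$ is compatible, then $\overline{\R(\cons,d)}=\R(\overline\cons,\overline d)$.
\end{prop}

\begin{proof}
By equivariance, $\inf_g d(E,gF)$ depends only on $\overline E$ and $\overline F$. It obeys the triangle inequality, since $d(E,ghH)\le d(E,gF)+d(F,hH)$. It is therefore at most every chain sum, and chains of length one give the reverse inequality. As $\cons_r$ is a union of orbits, it follows that $\overline d(\overline E,\overline\cons_r)=d(E,\cons_r)$.
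\end{proof}

\subsection{Anonymity, neutrality and reversal symmetry}

Each of these properties is equivariance under a group. For \hl{anonymity}, permutations of $V^*$ rename the voters and fix all outcomes. For \hl{neutrality}, permutations of $C^*$ rename the candidates in elections and outcomes. For \hl{reversal symmetry}, the group of order $2$ reverses all votes and outcomes. A rule or consensus is \hl{homogeneous} if it is compatible with the relation of having the same proportion of votes for each ranking.

\begin{cor}
Choose any combination of anonymity, neutrality and reversal symmetry. A rule is distance rationalizable and has the chosen properties if and only if it is rationalized by a consensus and a distance having them. The distance can be taken to be a metric.

Moreover, a distance rationalizable rule that is anonymous (respectively, homogeneous) is rationalized by a consensus with the same property and a pseudometric that depends only on the numbers (respectively, proportions) of votes for each ranking.
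\end{cor}

\begin{proof}
The three actions commute, so for the first part we apply Proposition~\ref{p:sym} to the product of the chosen groups. For the second, we apply it to the relation of having equal numbers, or equal proportions, of votes for each ranking.
\end{proof}

\section{Votewise distances}\label{s:VMP}

Fix $C$, a finite-valued distance $d$ on $L(C)$, and a family $N=(N_n)$, where $N_n$ is a seminorm on $\reals^n$ that is symmetric in the coordinates. We usually omit the subscript. The \hl{votewise distance} $d^N$ from $(C,V,\pi)$ to $(C,V,\sigma)$ is $N\bigl((d(\pi_v,\sigma_v))_{v\in V}\bigr)$. It is infinite between elections with different voters or candidates. We write $d^p$ when $N$ is the $\ell^p$ norm.

Let $E+E'$ be the union of two elections with disjoint voter sets. Let $kE$ consist of $k$ copies of $E$, and $x^{(k)}$ of $k$ concatenated copies of a vector $x$.

\begin{defn}
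A rule is \hl{consistent} if $R(E+E')=R(E)\cap R(E')$ whenever the right side is nonempty. It is \hl{continuous} if $R(E)=\{r\}$ implies that, for each $E'$, we have $R(kE+E')=\{r\}$ for all large $k$.
\end{defn}

\begin{defn}[{\cite[Section~6]{HW}}]
The pair $(\cons,d^N)$ has the \hl{votewise minimizer property} (VMP) if there is a function $\delta$ as follows. For every $E=(C,V,\pi)$ and $r\in L_s(C)$, some election $E^*=(C,V,\pi^*)$ nearest to $E$ in $\cons_r$ satisfies $d(\pi_v,\pi^*_v)=\delta(\pi_v,r)$ for all $v$.
\end{defn}

\subsection{Homogeneity, continuity and consistency}

The next argument is the classical one for scoring rules \cite{Yo}, applied to the score formula of \cite[Section~6]{HW}. Earlier results for votewise distances are in \cite[Thms.~6--8]{EFS}.

\begin{prop}\label{p:VMP}
Suppose that $(\cons,d^N)$ has the VMP, and let $R=\R(\cons,d^N)$.
\begin{enumerate}[(i)]
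\item If $d^N(kE,kF)=d^N(E,F)$ for all $E,F,k$, then $R$ is homogeneous.
\item If $N(x^{(k)},y)\to N(x)$ as $k\to\infty$ for all nonnegative $x,y$, then $R$ is continuous.
\item If $1\le p<\infty$ and each $N_n$ is a positive multiple of the $\ell^p$ norm, then $R$ is consistent.
\end{enumerate}
\end{prop}

\begin{proof}
The score of $r$ at $E$ is $N(x_r(E))$, where $x_r(E)=(\delta(\pi_v,r))_{v\in V}$. It does not depend on the names of the voters, and adding elections concatenates the vectors $x_r$.

(i) The score at $kE$ is $N(x_r(E)^{(k)})=d^N(kE,kE^*)=d^N(E,E^*)$, which is the score at $E$. Two elections with equal proportions have a common multiple, up to the names of the voters.

(ii) The finitely many scores at $kE+E'$ tend to those at $E$, so a unique minimizer at $E$ is the unique minimizer for all large $k$.

(iii) The winners minimize $\sum_v\delta(\pi_v,r)^p$, which is additive in $E$. When two functions share a minimizer, the minimizers of their sum are exactly the shared ones.
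\end{proof}

Let $\unam^s$ be the \hl{unanimity consensus}, which assigns $r\in L_s(C)$ to the elections in which every vote begins with $r$. Write $\unam$ when $s=|C|$.

\begin{cor}
For $1\le p\le\infty$, the rule $\R(\unam^s,d^p)$ is anonymous and homogeneous, and it is neutral if $d$ is. For $p<\infty$ it is also continuous and consistent.
\end{cor}

\begin{proof}
Anonymity and neutrality follow as in Remark~\ref{r:compare}. Moving each vote to a nearest ranking that begins with $r$ verifies the VMP. Rescaling the norm on $\reals^n$ to $n^{-1/p}\|x\|_p$ leaves the rule unchanged. The rescaled family satisfies the hypothesis of Proposition~\ref{p:VMP}(i), and those of (ii) and (iii) when $p<\infty$.
\end{proof}

\subsection{The restrictions on the norm}

Call the family $N$ \hl{homogeneous} if $N(x^{(k)})=N(x)$ for all $x,k$. In \cite[Section~6.2]{HW}, consistency is asserted for every homogeneous family of norms, given a consistent consensus and the VMP. In \cite[Section~6.3]{HW}, continuity is asserted for ``continuous'' homogeneous seminorms, and the property used in the proof is the limit in Proposition~\ref{p:VMP}(ii). Both conclusions are then stated for $\ell^\infty$, where they fail.

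\begin{eg}
Let $C=\{a,b\}$, let $d$ be the discrete metric, and let $R=\R(\unam^1,d^\infty)$. A candidate has score $0$ if everyone ranks it first, and score $1$ otherwise. For $E=(ab)$ and $E'=(ab,ba)$ we have $R(E)=\{a\}$, while $R(E')=R(kE+E')=\{a,b\}$ for every $k\ge1$. Hence $R$ is neither consistent nor continuous. A similar failure of consistency is known in judgment aggregation \cite[Prop.~14]{La}.
\end{eg}

The general assertion about consistency holds only for the norms already covered. This supplementary fact is the one place where we quote outside results.

\begin{prop}
Let $N$ be a homogeneous family of symmetric norms, nondecreasing in each coordinate on nonnegative vectors, with $N_1(1)=1$. Suppose that $\R(\unam,d^N)$ is consistent for every $C$ and every finite-valued distance $d$ on $L(C)$. Then there is $p\in[1,\infty)$ such that $N_n(x)=n^{-1/p}\|x\|_p$ for all $n$ and all nonnegative $x$.
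\end{prop}

\begin{proof}
Let $x,x'\in(0,\infty)^n$ and $y\in(0,\infty)^k$. We claim that
\begin{equation}\label{e:sign}
\operatorname{sign}\bigl(N(x,y)-N(x',y)\bigr)=\operatorname{sign}\bigl(N(x)-N(x')\bigr).
\end{equation}
After replacing each vector by two copies of itself, we may assume $n,k\ge2$. Take $C$ large enough to have distinct rankings $\alpha,\beta,\rho_1,\dots,\rho_n,\sigma_1,\dots,\sigma_k$. Put
\[
d(\rho_i,\alpha)=x_i,\qquad d(\rho_i,\beta)=x'_i,\qquad d(\sigma_j,\alpha)=d(\sigma_j,\beta)=y_j.
\]
Give all other ordered pairs of distinct rankings a distance $M$ exceeding these numbers. Of any two consecutive nontrivial steps, at least one has length $M$, so the triangle inequality holds.

Let $E$ have the votes $\rho_i$ and $E'$ the votes $\sigma_j$. In each of $E$, $E'$ and $E+E'$, every ranking other than $\alpha,\beta$ is at distance $M$ from some vote, and so loses when $M$ is large. Thus $R(E')=\{\alpha,\beta\}\supseteq R(E)$ for $R=\R(\unam,d^N)$. Consistency gives $R(E+E')=R(E)$, which is \eqref{e:sign}.

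On positive vectors, $N$ is continuous and symmetric, and $N(t,\dots,t)=t$. By \eqref{e:sign} it is strictly increasing in each coordinate, and $N(x,y)$ is unchanged when every entry of $x$ is replaced by $N(x)$. The Kolmogorov--Nagumo theorem \cite{Ko,Nag} (see also \cite[Ch.~4]{GMMP}) says that any family with these properties has the form $\varphi^{-1}\bigl(\frac1n\sum_i\varphi(x_i)\bigr)$, with $\varphi$ continuous and strictly monotone. A mean of this form that satisfies $N(\lambda x)=\lambda N(x)$ for all $\lambda>0$ is the power mean of some real order $p$, where order $0$ is the geometric mean \cite[Thm.~84]{HLP}.

By continuity, $N(1,0)$ equals $2^{-1/p}$ if $p>0$, and $0$ otherwise. Since $1=N(1,1)\le2N(1,0)$, we get $p\ge1$. Continuity extends the formula to all nonnegative $x$.
\end{proof}

\section{Conclusions and future work}\label{s:conc}

Identity \eqref{e:key} shows that one pair, $(\cons^{\max},d_R)$, rationalizes $R$ whenever any pair does. This pair has every symmetry of $R$ at once. Symmetry requirements therefore exclude no distance rationalizable rule that has the symmetry in question.

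The distance $d_R$ gives no independent reason to adopt $R$, since it is defined from the winners. Such a reason must come from a restricted class of distances. It would be interesting to know when a neutral rule with a votewise rationalization also has a neutral votewise one.

\end{document}
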